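# Limits of Multiplicative Blinding in Multi-Party k-Means Clustering

Claude

*Autonomous unpublished manuscript*

***Abstract*— Privacy-preserving k-means clustering on vertically partitioned data must compare distances that no party may see. The parallel algorithm of Yu, Lee, Chang and Zhan does so by revealing the product $\alpha s$ of a secret difference $s$ and a mask $\alpha$. We determine how much the best mask can hide. Let $s$ be uniform on $\{\pm1,\ldots,\pm N\}$, let $\ell=\ln N$, and let $L$ be the logarithm of the plaintext modulus. When the sign is read directly and without error, we find the largest conditional entropy of $s$ to within $O(\ln\ell)$ for all $3\ell\le L\le N$. For $L=\ell^A$ with fixed $A>1$, it is only $(A-\frac12+o(1))(\ln\ell)^2$ out of about $\ell$ nats. Under the Generalized Riemann Hypothesis, no other modulus of this length and no other errorless rule for recovering the sign gains more than a constant factor, and allowing error $\delta$ adds only $2\delta\ell$ to the bound. Unconditionally, for $A\ge2$ and almost all Paillier keys, every errorless rule leaks at least a fraction $\frac12-o(1)$ of the secret. For direct reading and known centers that span the space, we also bound what remains hidden of a random data point. All bounds are information-theoretic and concern masks without an additive offset.**

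## I. Introduction

Organizations that hold different attributes of the same people, such as a hospital and an insurer, often want to analyze their records jointly without disclosing them. Clustering is a typical task. Given $n$ points in $\mathbb R^m$, the k-means algorithm [13] repeatedly assigns each point to the closest of $k$ centers and moves each center to the centroid of its points. Private versions exist for vertically [18], horizontally [10] and arbitrarily [5] partitioned data; see [14] for recent work.

Yu, Lee, Chang and Zhan [20] gave a parallel algorithm for vertically partitioned data that takes $O(nk)$ time per iteration. Their bound treats a private comparison as a constant-time operation. To learn the sign of a difference $s$, one party decrypts $\alpha s \bmod M$, where another party has chosen the mask $\alpha$. The value of $s$ is meant to stay hidden. Three things can be varied without changing the message pattern: the distribution of $\alpha$, the modulus $M$, and the rule that recovers the sign. We ask how far these choices can improve the privacy of the algorithm.

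It is well known that blinding can leak. Kiltz, Leander and Malone-Lee [12] showed this for division protocols, and Bianchi, Piva and Barni [4] studied linear blinding by information-theoretic methods. The closest result to ours is due to Pippenger [17]. He proved that multiplying two independent uniform integers up to $N$ loses $\Theta(\ln\ln N)$ nats, and that no joint distribution loses more than $O(\ln N/\ln\ln N)$. This does not determine what a mask designed for the purpose can hide, especially one much longer than the secret.

Changing the rule can help. Feige, Kilian and Naor [7] compare small numbers by multiplying with a random square modulo a prime and reading the Legendre symbol; see also [1] [19]. This hides $|s|$ perfectly if $1,\ldots,N$ are quadratic residues and $-1$ is not. Under the Generalized Riemann Hypothesis (GRH), Ankeny's theorem [3] then forces $N=O((\ln M)^2)$. That argument concerns one rule and perfect hiding. To our knowledge, no bound was known for arbitrary rules and partial hiding.

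Our results are listed below. Let $s$ be uniform on $\{\pm1,\ldots,\pm N\}$, let $y=\alpha s\bmod M$, and put

$$\ell=\ln N,\qquad L=\ln M,\qquad \Phi(z)=\Big(1+\ln\frac{\ell}{\ln z}\Big)\ln z .$$

- For errorless direct reading of the sign, as in [20], and $3\ell\le L\le N$, we determine the maximum of $H(s\mid y)$ up to an additive $O(\ln\ell)$. It is $\Theta(\Phi(L))$, and we construct a mask that attains it to this accuracy.
- Under GRH, for $3\ell\le L\le\sqrt N$, every mask and every rule with error $\delta$ satisfy $H(s\mid y)\le2\delta\ell+\Phi(L^2)+O((\ln\ell)^2)$. This is tight up to a constant factor.
- Without GRH, the same bound with an extra term $\ell/2$ holds for almost all products of two primes of equal length, when $\ell^2\le L\le\sqrt N$.
- Suppose a point is uniform on $\{1,\ldots,B\}^m$ with $m\le\sqrt B$, and the centers are known grid points that affinely span $\mathbb R^m$. With errorless direct reading, one search for the closest center leaves only $O(m\ln L\,(\ln k+\ln\ln B))$ of the point's $m\ln B$ nats hidden.

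Section II describes the model and the tools. Section III proves the four results in this order. Section IV discusses their consequences and what remains open.

## II. Preliminaries

Sections II-A and II-B describe the part of [20] that we study. Sections II-C and II-D collect standard facts. Logarithms are natural, $[N]=\{1,\ldots,N\}$, the letter $p$ denotes a prime, and $v_p(d)$ is the exponent of $p$ in $d$. Implied constants are absolute, and $N$ and $B$ are sufficiently large.

### A. Finding the closest center

Each party holds one coordinate of every point and every center. For a point $u$, two parties obtain additive shares of the squared distances to the centers $c_1,\ldots,c_k$. They then make $k-1$ comparisons. Each comparison takes two surviving candidates $c_i,c_j$, finds the sign of

$$s_{ij}(u)=\|u-c_i\|^2-\|u-c_j\|^2,$$

and eliminates the farther one. All parties are semi-honest.

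### B. Blinded comparison

The following generalizes the *secure add and compare* scheme of [20].

**Algorithm 1: Blinded comparison.**

1) $P_1$ holds the decryption key of an additively homomorphic scheme, such as Paillier's [16], with plaintext space $\mathbb Z_M$. $P_2$ obtains an encryption of $s$.
2) $P_2$ draws a mask $\alpha\in\mathbb Z_M$ independently of $s$ and returns an encryption of $y=\alpha s\bmod M$.
3) $P_1$ decrypts $y$ and announces $D(y)$, where $D:\mathbb Z_M\to\{\pm1\}$ is the *decoder*.

Until Section III-D we take $s=\sigma x$, where $\sigma$ is a uniform sign and $x$ is independent and uniform on $[N]$. The *error* is $\delta=\Pr[D(y)\ne\sigma]$. We measure privacy by $H(s\mid y)$. An ideal comparison, which reveals only the sign, leaves $\ell$ nats hidden. The mask distribution and the decoder may depend on $M$ in any way.

The *direct decoder* represents $y$ in $(-M/2,M/2]$ and tests whether $y\ge0$. If it never errs, no product wraps around. Indeed, correctness at $s=\pm1$ gives $0<\alpha<M/2$. If $j\le N$ were the least integer with $\alpha j\ge M/2$, then $\alpha j<M$, and the decoder would err at $j$ or at $-j$. Hence $y=\alpha s$ as integers, and $|y|\le e^L$.

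### C. Entropy

We use three standard inequalities for discrete random variables.

- *Gibbs' inequality.* If $w\ge0$ and $\sum_a w(a,b)\le Z$ for every $b$, then $H(X\mid Y)\le \mathbb E\ln(1/w(X,Y))+\ln Z$.
- *The variational bound.* For every distribution $q$, we have $I(X;Y)\le\mathbb E\ln(\Pr[Y\mid X]/q(Y))$.
- *Fano's inequality for lists.* If $X\in[N]$ lies, except with probability $\eta$, in a list of at most $K\ge1$ values determined by $Y$, then $H(X\mid Y)\le\ln2+\ln K+\eta\ell$.

### D. Primes and characters

We use the prime number theorem, Chebyshev's bound $\sum_{p\le X}\ln p\le2X$, and Mertens' estimates [15]:

$$\sum_{p\le X}\frac{\ln p}{p}=\ln X+O(1),\qquad \sum_{p\le X}\frac1p=\ln\ln X+\text{const}+O\Big(\frac1{\ln X}\Big),\qquad \prod_{p\le X}\Big(1-\frac1p\Big)^{-1}=O(\ln X).$$

A Dirichlet character $\chi$ is *odd* if $\chi(-1)=-1$. Odd characters are nonprincipal. Under GRH, every nonprincipal $\chi$ modulo $M$ satisfies, for $X\ge2$ [15, Theorem 13.7],

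$$\Big|\sum_{p\le X}\chi(p)\Big|=O\big(\sqrt X\ln(MX)\big).\tag{1}$$

The large sieve inequality [8, Theorem 7.13] is unconditional. For any complex numbers $a_d$,

$$\sum_{q\le R}\ \sum_{\chi\text{ primitive mod }q}\Big|\sum_{d\le X}a_d\chi(d)\Big|^2\le(X+R^2)\sum_{d\le X}|a_d|^2.\tag{2}$$

## III. What a Multiplicative Mask Can Hide

We treat the direct decoder in Section III-A and arbitrary decoders in Sections III-B and III-C. We return to the data points in Section III-D. The upper bounds on entropy use only $\ln M\le L$, so they also apply to shorter moduli.

### A. The direct decoder

Let $3\ell\le L\le N$ and put $\Lambda=1+\ln(\ell/\ln L)$, so that $1\le\Lambda\le\ln L$. The idea is that a mask has room for all primes up to about $L$, while a larger prime factor of $x$ can be hidden only among the few large primes of the mask. Accordingly, define

$$\gamma(p)=\begin{cases}\ln p,&p\le L,\\[2pt] \ln\dfrac{L}{\Lambda\ln p},&L<p\le N,\end{cases}\qquad\qquad \gamma(d)=\sum_p v_p(d)\gamma(p).$$

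We show that the best mask hides $\mathbb E\gamma(x)+O(\ln\ell)$ nats, and then evaluate this expectation.

*No mask hides more.* By Section II-B, $x$ divides $y$ and $0<|y|\le e^L$. As in Rankin's trick, give each divisor $d\in[N]$ of $y$ the weight $e^{-\gamma(d)}$. Since $1+w+\cdots+w^v\le(1+w)^v\le e^{vw}$ for $w\ge0$, the total weight is at most

$$\prod_{p\le L}\Big(1-\frac1p\Big)^{-1}\exp\Big(\sum_{L<p\le N}v_p(y)\frac{\Lambda\ln p}{L}\Big)\le O(\ln L)\,e^{\Lambda}=O(\ell).$$

The sign is determined by $y$, so Gibbs' inequality gives

$$H(s\mid y)\le\mathbb E\gamma(x)+\ln\ell+O(1).\tag{3}$$

*A mask that hides this much.* We use independent geometric exponents, as in the Kubilius model of a random integer, but with parameters fitted to $\gamma$.

**Algorithm 2: Draw a mask.**

1) For each prime $p\le N$, put $\theta_p=e^{\gamma(p)}/(24p)$. Draw $g_p$ independently with $\Pr[g_p=i]=(1-\theta_p)\theta_p^i$ for $i\ge0$.
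2) Let $\alpha'=\prod_p p^{g_p}$. If $\ln\alpha'\le L/2$, output $\alpha=\alpha'$. Otherwise start again.

Below, $\alpha'$ denotes the result of a single trial. Since $\theta_p\le1/24$,

$$\mathbb E\ln\alpha'\le2\sum_p\theta_p\ln p=\frac1{12}\Big(\sum_{p\le L}\ln p+\frac L\Lambda\sum_{L<p\le N}\frac1p\Big)\le\frac L4 .$$

By Markov's inequality, a trial succeeds with probability at least $1/2$. Also $\alpha N\le e^{5L/6}<M/2$, so the direct decoder never errs.

Put $\theta(d)=\prod_p\theta_p^{v_p(d)}$. For $d\in[N]$ and any positive multiple $v$ of $d$,

$$\Pr[\alpha d=v]\le2\Pr[\alpha'=v/d]=2\Pr[\alpha'=v]/\theta(d).$$

Apply the variational bound with $q$ the law of $\alpha'$. It gives

$$I(x;\alpha x)\le\ln2+\mathbb E\Big[\ln x-\gamma(x)+\ln24\sum_pv_p(x)\Big].$$

We have $\ln x\le\ell$ and

$$\frac1p-\frac1N\le\mathbb E\,v_p(x)\le\frac1{p-1}.\tag{4}$$

Thus $\mathbb E\sum_pv_p(x)=O(\ln\ell)$, and

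$$H(s\mid y)=\ell-I(x;\alpha x)\ge\mathbb E\gamma(x)-O(\ln\ell).\tag{5}$$

*The value.* Since $|\gamma(p)|\le\ln p$, inequality (4) and Chebyshev's bound give $\mathbb E\gamma(x)=\sum_{p\le N}\gamma(p)/p+O(1)$. By Mertens' estimates and partial summation,

$$\sum_{L<p\le N}\frac1p=\Lambda-1+O\Big(\frac1{\ln L}\Big),\qquad \sum_{L<p\le N}\frac{\ln\ln p}{p}=\frac{(\ln\ell)^2-(\ln\ln L)^2}{2}+O(1).$$

The primes up to $L$ contribute $\ln L+O(1)$. Substituting into (3) and (5) proves the following.

**Theorem 3.1:** Let $s$ be uniform on $\{\pm1,\ldots,\pm N\}$, and let $M$ be any modulus with $3\ell\le L=\ln M\le N$. Over all masks for which the direct decoder never errs,

$$\max H(s\mid y)=\Lambda\ln\frac L\Lambda-\frac{(\ln\ell)^2-(\ln\ln L)^2}{2}+O(\ln\ell),\qquad\text{where }\Lambda=1+\ln\frac{\ell}{\ln L}.\qquad\square$$

*More discussions:* For $L=\ell^A$ with fixed $A>1$, the maximum is $(A-\frac12+o(1))(\ln\ell)^2$. For $L=N^{1/t}$ with fixed $t\ge1$, the hidden fraction of the secret tends to $(1+\ln t)/t$.

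The subtracted term equals $\frac12(\Lambda-1)(\ln\ell+\ln\ln L)$. Moreover, $\Phi$ is increasing up to $z=N$, so $\Phi(L)=\Lambda\ln L\ge\Phi(\ell)\sim(\ln\ell)^2$. The maximum therefore lies between $(\frac12-o(1))\Phi(L)$ and $(1+o(1))\Phi(L)$ throughout the range.

### B. Arbitrary decoders

With another decoder the product may wrap around, and divisibility tells us nothing. We argue instead that a decoder supplies an odd function on $\mathbb Z_M$, and that multiplication by a random prime contracts odd functions. The link between GRH and expansion is that of Jao, Miller and Venkatesan [9], and the first step adapts the expander mixing lemma [2].

*From the sign to a short list.* Let $S\subseteq[N]$ be a nonempty set of integers coprime to $M$. Suppose that $|\sum_{r\in S}\chi(r)|\le W$ for every odd $\chi$ modulo $M$. Let $r$ be uniform on $S$, let $\sigma$ be a uniform sign, and let $\beta\in\mathbb Z_M$ have any distribution, all three independent. Put $y=\sigma\beta r$ and $\delta_S=\Pr[D(y)\ne\sigma]$. We claim that

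$$H(r\mid y)\le2\delta_S\ell+\ln\max\{1,W^2/|S|\}+O(\ln\ell).\tag{6}$$

For $f:\mathbb Z_M\to\mathbb C$, define $(Tf)(b)=|S|^{-1}\sum_{r\in S}f(br)$. The units modulo $M$ act on such functions by commuting unitary maps. Hence there is an orthonormal basis of joint eigenfunctions, each transforming by a character. The odd functions are spanned by the basis elements whose character is odd. Therefore

$$\|Tf\|_2\le\frac W{|S|}\|f\|_2\qquad\text{whenever }f(-v)=-f(v)\text{ for all }v.\tag{7}$$

Let $\mu$ and $\nu$ be the laws of $\beta$ and $y$. Note that $\nu(-v)=\nu(v)$. Put $K=2\ell^2\max\{1,W^2/|S|\}$. Let the list for $y$ consist of the elements of $S$ with posterior probability at least $1/K$. It has at most $K$ members.

For $t>0$, define

$$A_t=\{b:\mu(b)>t\},\qquad Y_t=\{v:2|S|\nu(v)/K>t\}.$$

Then $\int_0^\infty|A_t|\,dt=1$ and $\int_0^\infty|Y_t|\,dt=2|S|/K$. Given $\beta$, draw $\tau$ uniformly from $(0,\mu(\beta))$, independently of $r$ and $\sigma$. The pair $(\beta,\tau)$ has density $1$ on $\{(b,t):b\in A_t\}$.

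The posterior probability of the true $r$ is at least $\mu(\beta)/(2|S|\nu(y))$. If $\beta r\notin Y_\tau$, then $2|S|\nu(y)/K\le\tau<\mu(\beta)$, so $r$ is in the list.

Now let $g(v)=(D(v)-D(-v))/2$. This function is odd, $|g|\le1$, and $\mathbb E\,g(\beta r)=\mathbb E[\sigma D(y)]=1-2\delta_S$. Since $Y_t=-Y_t$, the function $f_t=g\mathbf 1_{Y_t}$ is odd too. By (7) and the Cauchy–Schwarz inequality,

$$\mathbb E f_\tau(\beta r)=\int_0^\infty\langle\mathbf 1_{A_t},Tf_t\rangle\,dt\le\frac W{|S|}\int_0^\infty\sqrt{|A_t||Y_t|}\,dt\le W\sqrt{\frac2{K|S|}}\le\frac1\ell .$$

Hence $1-2\delta_S\le\Pr[\beta r\notin Y_\tau]+1/\ell$. The list therefore misses $r$ with probability at most $2\delta_S+1/\ell$, and Fano's inequality gives (6).

*Cutting $[N]$ into boxes.* We apply (6) to sets whose character sums factor into sums over primes. Let $\ell\le L\le\sqrt N$, $z=L^2$ and $X_i=e^{i/\ell^2}$. For $i\ge1$, let $Q_i$ be the set of primes in $(X_{i-1},X_i]$ that exceed $z$ and do not divide $M$.

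Write $x=a\,p_1\cdots p_j$, where $a$ has no prime factor above $z$ and all $p_h>z$. Call $x$ *regular* if these primes lie in distinct sets $Q_{i_1},\ldots,Q_{i_j}$ and $aX_{i_1}\cdots X_{i_j}\le N$. The *box* of a regular $x$ is $aS$, where $S=Q_{i_1}\cdots Q_{i_j}$ is the set of products, and $S=\{1\}$ if $j=0$. Every member of this box is a regular element of $[N]$ with the same box.

An integer can fail to be regular in three ways, each of probability $O(1/\ell)$.

1) Some $p_h$ divides $M$. At most $L$ primes above $z$ divide $M$, so this has probability at most $L/z\le1/\ell$.
2) Two of the $p_h$, possibly equal, lie in one interval. There are at most $1+2p/\ell^2$ integers in $[p,pe^{1/\ell^2}]$. So this has probability at most $\sum_{z<p\le N}(1+2p/\ell^2)/p^2=O(1/\ell)$.
3) We have $aX_{i_1}\cdots X_{i_j}>N$. Since $j\le\ell$, this forces $x>Ne^{-1/\ell}$.

Let $\Gamma$ be the box of $x$, or a special symbol if $x$ is not regular. In the latter case set $a=1$ and $j=0$. Give each box the weight $a^{-1}\ell^{-3j}$, and the special symbol the weight $1$. Only indices $i\le\ell^3$ occur in boxes, so the total weight is at most

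$$1+(1+\ell^{-3})^{\ell^3}\prod_{p\le z}(1-1/p)^{-1}=O(\ell).$$

By Gibbs' inequality,

$$H(\Gamma)\le\mathbb E\ln a+3\ln\ell\cdot\mathbb Ej+O(\ln\ell).\tag{8}$$

By (4) and Mertens' estimates,

$$\mathbb E\ln a\le\ln z+O(1),\qquad\mathbb Ej\le\ln\frac\ell{\ln z}+O\Big(\frac1{\ln z}\Big).\tag{9}$$

*Combining the boxes.* Suppose that, for some $\rho\ge0$ and an absolute constant $C\ge1$,

$$\Big|\sum_{p\in Q_i}\chi(p)\Big|\le CL\,X_i^{(1+\rho)/2}\qquad\text{for all odd }\chi\text{ modulo }M\text{ and all }i\le\ell^3.\tag{10}$$

Condition on $\Gamma=aS$. Then $r=x/a$ is uniform on $S$, and (6) applies with $\beta=\alpha a$. By unique factorization, the character sum over $S$ is the product of the sums over $Q_{i_1},\ldots,Q_{i_j}$. We may therefore take $W^2=(CL)^{2j}N^{1+\rho}/a$. This is at least $|S|$, and

$$\ln\frac{W^2}{|S|}=2j\ln(CL)+\rho\ell-\ln a+\ln\frac N{|S|}.$$

Now average (6) over the boxes. The box $aS$ has probability $|S|/N$, so the terms $\ln(N/|S|)$ contribute at most $H(\Gamma)$. The errors $\delta_S$ contribute at most $\delta$. The integers that are not regular add $O(1/\ell)\cdot\ell=O(1)$ to the conditional entropy. Using $H(s\mid y)\le\ln2+H(\Gamma)+H(x\mid y,\Gamma)$ and then (8), we obtain

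$$\begin{aligned}H(s\mid y)&\le(2\delta+\rho)\ell+2H(\Gamma)-\mathbb E\ln a+2\ln(CL)\,\mathbb Ej+O(\ln\ell)\\ &\le(2\delta+\rho)\ell+\mathbb E\ln a+\big(\ln z+O(\ln\ell)\big)\mathbb Ej+O(\ln\ell).\end{aligned}$$

By (9), hypothesis (10) thus implies

$$H(s\mid y)\le(2\delta+\rho)\ell+\Phi(L^2)+O\big((\ln\ell)^2\big).\tag{11}$$

Finally, the sum over a nonempty $Q_i$ is a difference of two sums of the form (1), because $\chi$ vanishes on the primes dividing $M$. Also $\ln(MX_i)\le2L$. Under GRH, (10) therefore holds with $\rho=0$.

**Theorem 3.2:** Assume GRH. Let $s$ be uniform on $\{\pm1,\ldots,\pm N\}$, let $\ell\le L\le\sqrt N$, and let $M\le e^L$. For every mask and every decoder with error $\delta$,

$$H(s\mid y)\le2\delta\ell+\Phi(L^2)+O\big((\ln\ell)^2\big).\qquad\square$$

*More discussions:* Let $3\ell\le L=\ln M\le\sqrt N$ and $\delta\le1/2$. The mask that equals $0$ with probability $2\delta$ and $1$ otherwise has error $\delta$ under the direct decoder, and it hides at least $2\delta\ell$ nats. Algorithm 2 hides $\Omega(\Phi(L))$ nats without error, and $\Phi(L^2)\le2\Phi(L)$. Under GRH, the optimum over all masks and decoders with error at most $\delta$ is therefore

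$$\Theta\big(\delta\ell+\Phi(L)\big).$$

The theorem contains Ankeny's exponent. Suppose $M\equiv3\pmod4$ is prime and its least quadratic nonresidue exceeds $N$. The Legendre scheme then has $\delta=0$ and $H(s\mid y)=\ell$. Since $(1+\ln t)/t<1$ for $t>1$, the theorem forces $N\le(\ln M)^{2+o(1)}$. Removing GRH would prove this bound unconditionally. Replacing $L^2$ by a smaller power of $L$ would lower Ankeny's exponent for these primes.

Returning several products does not help. The proof is unchanged if $\alpha$, $\beta$ and $y$ are vectors over $\mathbb Z_M$ of any fixed dimension, and the bound does not depend on that dimension.

### C. Random keys

A semi-honest party generates its modulus at random. We can then replace GRH by the large sieve, following Linnik's approach to the least nonresidue (see [8]). Let $\ell^2\le L\le\sqrt N$ and $M=q_1q_2$, where $q_1,q_2$ are independent uniform primes in $(e^{L/2}/2,\,e^{L/2}]$. Both exceed $N$, so the sets $Q_i$ with $i\le\ell^3$ do not depend on $M$. We show that (10) holds with $\rho=1/2$ for almost all keys.

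Fix a nonempty $Q_i$ with $i\le\ell^3$, and write $X=X_i$. For $R\in\{e^{L/2},e^L\}$, put $h=\lceil2\ln R/\ln X\rceil$. Then

$$R^2\le X^h\le R^2X,\qquad \ell\le L/\ell\le h\le3L.$$

Expand $(\sum_{p\in Q_i}\chi(p))^h=\sum_{d\le X^h}a_d\chi(d)$. The coefficients satisfy $0\le a_d\le h!$ and $\sum_da_d\le X^h$, so $\sum_da_d^2\le(hX)^h$. By (2),

$$\sum_{q\le R}\ \sum_{\chi\text{ primitive mod }q}\Big|\sum_{p\in Q_i}\chi(p)\Big|^{2h}\le2(hX^2)^h.$$

Call $q\le R$ *bad* if some primitive $\chi$ modulo $q$ has $|\sum_{p\in Q_i}\chi(p)|>e\sqrt h\,X^{3/4}$. Since $\sqrt X\le e^h$, the number of bad $q$ is at most

$$2X^{h/2}e^{-2h}\le2R\sqrt X\,e^{-2h}\le2Re^{-L/\ell}.$$

By the prime number theorem, $q_1$ and $q_2$ take each value with probability $O(Le^{-L/2})$, and $M$ takes each value with probability $O(L^2e^{-L})$. Use $R=e^{L/2}$ for the two primes and $R=e^L$ for $M$. The probability that $q_1=q_2$, or that one of $q_1,q_2,M$ is bad for some $i$, is $O(\ell^3L^2e^{-L/\ell})$. This is $e^{-\Omega(L/\ell)}$ because $L/\ell\ge\sqrt L$.

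Outside this event, every odd character modulo $M$ agrees on $[N]$ with a primitive character modulo $q_1$, $q_2$ or $M$. Hence (10) holds with $\rho=1/2$, and (11) applies.

**Theorem 3.3:** Let $s$ be uniform on $\{\pm1,\ldots,\pm N\}$ and let $\ell^2\le L\le\sqrt N$. Let $M$ be the product of two independent uniform primes in $(e^{L/2}/2,\,e^{L/2}]$. With probability $1-e^{-\Omega(L/\ell)}$ over $M$, every mask and every decoder with error $\delta$ satisfy

$$H(s\mid y)\le\big(\tfrac12+2\delta\big)\ell+\Phi(L^2)+O\big((\ln\ell)^2\big).\qquad\square$$

### D. Leakage of the data points

The differences compared in k-means are neither uniform nor independent, so they need a separate argument. Let $u$ be uniform on $[B]^m$, with $m\le\sqrt B$. Fix distinct centers in $[B]^m$ that affinely span $\mathbb R^m$. Let $y_1,\ldots,y_{k-1}$ be the values decrypted in the search of Section II-A. We assume only that each is a positive integer multiple of the compared difference and has absolute value at most $e^L$, where $L\ge3$. By Section II-B, this holds for errorless direct reading with $N\ge mB^2$.

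*Describing the point.* Each $s_{ij}$ is a nonconstant affine function with integer coefficients. Let $f_{ij}$ be $s_{ij}$ divided by the greatest common divisor of its coefficients, including the constant term. The compared pairs form a spanning tree on the centers. Hence some $m$ of them have linearly independent gradients, and their $f$-values determine $u$. Naming these $m$ comparisons and their ordered pairs of centers costs at most $3m\ln k$ nats.

Put $\gamma_0(d)=\sum_pv_p(d)\min\{\ln p,\ln L\}$ for $d\ne0$, and $\gamma_0(0)=0$. If $0<|y|\le e^L$, then $y$ has at most $L$ prime factors above $L$, counted with multiplicity. So

$$\sum_{d\mid y,\ d>0}e^{-\gamma_0(d)}\le(1+1/L)^L\prod_{p\le L}(1-1/p)^{-1}=O(\ln L).$$

Each $f$-value divides its decrypted value, has the same sign, and vanishes exactly when that value does. Applying Gibbs' inequality to each of the $m$ values gives

$$H(u\mid y_1,\ldots,y_{k-1})\le3m\ln k+m\,\mathbb E\max_{i\ne j}\gamma_0(f_{ij}(u))+O(m\ln L).\tag{12}$$

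*Reducing to small divisors.* Let $X=\sqrt B$, so that $|f_{ij}(u)|\le mB^2\le X^5$. Start from the prime factorization of a nonzero value, and merge two factors whenever their product is at most $X$. At the end any two factors have product above $X$, so at most nine remain. Each is a prime or is at most $X$. Therefore

$$\max_{i\ne j}\gamma_0(f_{ij}(u))\le9(\ln L+V),$$

where $V$ is the largest $\gamma_0(d)$ over all positive $d\le X$ that divide some $f_{ij}(u)$.

*Bounding $V$.* For $d\le X$, the congruence $f_{ij}\equiv0\pmod d$ has at most $d^{m-1}$ solutions. Indeed, if a prime factor of $d$ divides all the linear coefficients, it does not divide the constant term, and there are no solutions. Otherwise the linear part maps $\mathbb Z_d^m$ onto $\mathbb Z_d$. Each residue vector of $u$ has probability at most $(1/d+1/B)^m\le e\,d^{-m}$, since $md\le B$. Thus $d$ divides $f_{ij}(u)$ with probability at most $e/d$.

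The function $e^{\gamma_0(d)/(2\ln L)}$ is completely multiplicative and is at most $\sqrt e<2$ on primes. Bounding the maximum by a sum, we get

$$\mathbb E\,e^{V/(2\ln L)}\le ek^2\prod_{p\le X}\Big(1-\frac{\sqrt e}p\Big)^{-1}=O\big(k^2(\ln B)^2\big).$$

Jensen's inequality gives $\mathbb EV=O(\ln L\,(\ln k+\ln\ln B))$. We substitute this into (12).

**Theorem 3.4:** Let $u$ be uniform on $[B]^m$ with $m\le\sqrt B$. Let the $k$ centers be fixed, distinct points of $[B]^m$ that affinely span $\mathbb R^m$. Suppose the closest center is found with positive integer masks and without wraparound, modulo $M\le e^L$ with $L\ge3$. Then

$$H(u\mid y_1,\ldots,y_{k-1})=O\big(m\ln L\,(\ln k+\ln\ln B)\big).\qquad\square$$

*More discussions:* When $k$ and $L$ are polynomial in $\ln B$, only $O((\ln\ln B)^2)$ nats per coordinate remain hidden, out of $\ln B$. The masks may be correlated in any way. The theorem also covers the variant in [20] that secretly permutes the centers, because (12) pays for naming the compared pairs. It does treat the centers as known, a case that [20] also considers, and as independent of the point, as fixed initial centers are.

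## IV. Conclusion

We have determined how far the choice of mask can improve the comparison behind the $O(nk)$ algorithm of [20]. With errorless direct reading and plaintexts of length polynomial in $\ell$, the best mask hides $\Theta((\ln\ell)^2)$ nats of a uniform secret. Hiding any fixed fraction of it takes plaintexts of $N^{\Omega(1)}$ bits. Under GRH, both statements hold for arbitrary errorless decoders. The parallel schedule of [20] is unaffected, and it can be combined with a bitwise comparison protocol such as [6] at a higher cost per comparison.

Our bounds are asymptotic and measure information rather than running time. The weights used against the direct decoder can be computed from the prime factors of $y$ up to $N$, but we give no efficient way to find the lists of Section III-B. Masks with an additive offset, as in [11], are outside our model. It remains to decide whether $\Phi(L^2)$ in Theorem 3.2 can be lowered to $\Phi(L)$, and whether the term $\ell/2$ in Theorem 3.3 can be removed without GRH.
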